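# Dependent Random Perturbations Give SPSA a Nearly Minimax Rate for Smooth Strongly Convex Losses in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract—** The symmetric Bernoulli distribution is asymptotically optimal for simultaneous perturbation stochastic approximation (SPSA) among perturbations with i.i.d. symmetric components. This paper asks what the independence of the components costs. We consider strongly convex losses with bounded derivatives of orders 2 through $s$, measured in noise of bounded variance. With independent symmetric components, or with a single parameter, no preassigned sequence of distributions and of gains in $(0,1]$ gives a worst case mean square error of smaller order than $k^{-2/3}$ after $k$ iterations. For two or more parameters, we construct dependent perturbations and positive scalar gains for which the SPSA iterate has mean square error $O(k^{-(s-1)/s}\log^5k)$ at all $k$ outside a set of density zero. Up to the logarithm, this is the minimax rate over all algorithms. The two-measurement formula is unchanged and the iterates are not averaged.

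**Index Terms—** Dependent perturbations, minimax rate, optimal probability distribution, SPSA, stochastic approximation.

## I. INTRODUCTION

Suppose that a loss $L(\theta)$, $\theta\in\mathbb R^p$, is to be minimized from noisy measurements of its values. The SPSA algorithm [1] measures the loss at two randomly perturbed points and divides the difference by each component of the perturbation. Sadegh and Spall [2] asked how the perturbation should be distributed. They showed that, among i.i.d. symmetric components, a Bernoulli distribution minimizes the asymptotic mean square error (MSE). In their setting the distribution affects only a constant, and the best order of the MSE is $k^{-2/3}$.

Later work on the perturbations has considered small samples [3], deterministic cycles [4], and the variance of related random direction estimates [5], [6]. Li, Lam, and Peng [7] show that random steps and unequal positive weights do not improve the asymptotic worst case error of scalar central differences.

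Faster rates are possible for smoother losses. With $s$ bounded derivatives, the minimax order of the MSE is $k^{-(s-1)/s}$ [8], [9]. The published methods known to us that improve on $k^{-2/3}$ in this noise model all change the gradient formula. They either combine more measurements with coefficients of both signs [10]–[12] or multiply the difference by a kernel [9], [13], [14].

The aim of this paper is to decide whether $k^{-2/3}$ is a limit of the SPSA formula or only of the distributions admitted in [2]. For strongly convex losses with bounded derivatives of orders 2 through $s$, we prove the following.

1. If the gradient approximation is unbiased for quadratic losses, as it is for independent symmetric components and whenever $p=1$, then no preassigned distributions and gains in $(0,1]$ improve on $k^{-2/3}$ (Proposition 1).
2. If $p\ge2$, an explicit sequence of distributions and gains, depending only on $p$ and $s$, gives $O(k^{-(s-1)/s}\log^5k)$ on a set of iterations of density one. Any prescribed final iteration can also be accommodated (Proposition 3). The gains decay geometrically within stages and are not of the usual form $a/k^\alpha$.

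For $s\ge4$ and $p\ge2$, independence therefore costs a power of $k$.

The construction does not remove the bias of the individual steps. Instead, the dependence makes the iterate circulate along the level curves of the loss, so that the biases of successive steps cancel. We borrow the difference weights used for higher order schemes, as in [10], and the power series method for invariant curves [15]. Circulating drifts are a known way to accelerate diffusions [16]. Ohzeki [17] points out a small circulation, of the order of the bias, in Bernoulli SPSA; here the circulation is the leading term.

Section II formulates the problem, and Section III contains the results and proofs. Section IV illustrates the cancellation, and Section V concludes.

## II. PROBLEM FORMULATION

We absorb the usual coefficient $c_k$ into the perturbation $\Delta_k$, and write $\Delta_k^{-1}$ for the vector of reciprocals of its components. For $k=0,1,\ldots$, the SPSA algorithm is

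$$
\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k,\qquad
\hat g_k=\frac{y_k^{(+)}-y_k^{(-)}}{2}\,\Delta_k^{-1},\qquad
y_k^{(\pm)}=L(\hat\theta_k\pm\Delta_k)+\epsilon_k^{(\pm)}. \tag{1}
$$

Fix an integer $s\ge3$ and constants $K\ge2$ and $\sigma>0$. We make the following assumptions.

**A1)** The gains $a_k\in(0,1]$ and the distributions of the $\Delta_k$ are chosen in advance, and $\Delta_k$ is drawn independently of the past. For each $k$, $\Delta_k$ is bounded and $E\|\Delta_k^{-1}\|^2<\infty$.

**A2)** Given the past and $\Delta_k$, the difference $\epsilon_k^{(+)}-\epsilon_k^{(-)}$ has mean zero and variance at most $\sigma^2$.

**A3)** $L$ is $s$ times continuously differentiable, $K^{-1}I\preceq\nabla^2L\preceq KI$, and its derivatives of orders $3,\ldots,s$ have operator norm at most $K$ everywhere.

A choice of gains and distributions satisfying A1) is called a *design*. Let $g=\nabla L$, and let $\theta^*$ be the minimizer. The criterion for a design is

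$$
\mathrm{MSE}_k=\sup E\|\hat\theta_k-\theta^*\|^2,
$$

where the supremum is over all noises and losses satisfying A2) and A3), and over $\|\hat\theta_0-\theta^*\|\le1$.

For a quadratic loss, the conditional mean of $\hat g_k$ is $E(\Delta_k^{-1}\Delta_k^\top)g(\hat\theta_k)$. Thus $\hat g_k$ is unbiased for all quadratic losses exactly when

$$
E(\Delta_{ki}/\Delta_{kl})=0\qquad\text{for all } i\ne l. \tag{2}
$$

Independent symmetric components satisfy (2), whether or not they are identically distributed. For $p=1$ the condition is empty.

Below, $e_i$ is the $i$th coordinate vector. The letter $C$ and the symbol $O(\cdot)$ denote constants and bounds depending only on $p,s,K,\sigma$.

## III. CHOICE OF THE JOINT DISTRIBUTION

Section III-A gives the limit imposed by (2). Section III-B constructs a faster design for $p=2$, and Section III-C extends it to every $p\ge2$.

### A. Perturbations That Are Unbiased for Quadratic Losses

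*Proposition 1:* Let $p\ge1$. Every design that satisfies (2) for all $k$ has, for every $n\ge1$,

$$
\mathrm{MSE}_n\ge\min\{56^{-2},\ 10^{-2}(\sigma^2/n)^{2/3}\}.
$$

*Proof:* Take independent $N(0,\sigma^2/2)$ noises, $\hat\theta_0=-e_1$, and

$$
L_\eta(\theta)=\tfrac12\|\theta\|^2+\eta(\theta_1-\sin\theta_1),\qquad \eta\in\{0,\tfrac12\}. \tag{3}
$$

Both losses satisfy A3) for every $s$, with $\theta^*=0$. The first component of $\hat g_k$ is

$$
\hat\theta_{k1}+\eta\Big(1-\cos\hat\theta_{k1}\,\frac{\sin\Delta_{k1}}{\Delta_{k1}}\Big)+\zeta_k,\qquad
\zeta_k=\sum_{i\ne1}\hat\theta_{ki}\frac{\Delta_{ki}}{\Delta_{k1}}+\frac{\epsilon_k^{(+)}-\epsilon_k^{(-)}}{2\Delta_{k1}}.
$$

By (2), the $\zeta_k$ are martingale differences, and $E\zeta_k^2\ge\sigma^2E(\Delta_{k1}^{-2})/4$. For $0\le k<n$ put

$$
W_k=a_k\prod_{k<j<n}(1-a_j)\ge0,\qquad x_k=E\min\{\Delta_{k1}^2,1\}.
$$

Note that $1-\sum_kW_k=\prod_{j<n}(1-a_j)\ge0$. Write $r=\mathrm{MSE}_n^{1/2}$.

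For $\eta=1/2$, solve the recursion for $E\hat\theta_{k1}$ and use $1-|\sin x/x|\ge\min\{x^2,1\}/7$. This gives

$$
r\ge-E\hat\theta_{n1}\ge\Big(1-\sum_kW_k\Big)+\frac1{14}\sum_kW_kx_k .
$$

Let $\mathcal I=\{k:x_k\le1/2\}$. It follows that

$$
\sum_{\mathcal I}W_kx_k\le14r,\qquad \sum_{\mathcal I}W_k\ge1-28r.
$$

For $k\in\mathcal I$, Jensen's inequality gives $E\Delta_{k1}^{-2}\ge1/x_k-1\ge1/(2x_k)$. Hence, for $\eta=0$,

$$
r^2\ge\operatorname{var}\hat\theta_{n1}=\sum_kW_k^2E\zeta_k^2\ge\frac{\sigma^2}{8}\sum_{\mathcal I}\frac{W_k^2}{x_k}.
$$

By Hölder's inequality,

$$
\Big(\sum_{\mathcal I}W_k\Big)^3\le n\Big(\sum_{\mathcal I}W_kx_k\Big)\Big(\sum_{\mathcal I}\frac{W_k^2}{x_k}\Big)\le\frac{112\,nr^3}{\sigma^2}.
$$

If $r\le1/56$, the left side is at least $1/8$, so $r^3\ge\sigma^2/(896n)$. The claim follows. □

*Remark 1:* No algorithm that uses $2k$ measurements has worst case MSE of smaller order than $k^{-(s-1)/s}$ [8], [9]. The standard argument applies to the present class. Let $\psi$ be smooth and compactly supported, with $\psi(x)=x$ on $[-1,1]$, and put $t=k^{-1/(2s)}$. For a small fixed $\kappa>0$, the losses $\frac12\|\theta\|^2\pm\kappa t^s\psi(\theta_1/t)$ satisfy A3), and their minimizers are $2\kappa t^{s-1}$ apart. The losses differ uniformly by $O(k^{-1/2})$. Under Gaussian noise, the two distributions of the data therefore have bounded Kullback–Leibler divergence, and Le Cam's two-point bound applies.

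### B. Dependent Perturbations for Two Parameters

Let $m=\lfloor s/2\rfloor$. Let $R$ take the values $(-1)^{j+1}j$, $j=1,\ldots,m$, with probabilities proportional to $j^{-1}\binom{2m}{m+j}$. Then

$$
ER>0,\qquad ER^i=0\quad\text{for odd } i,\ 3\le i\le s-1. \tag{4}
$$

Both statements follow from $\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}j^{i-1}=0$, which holds for $1\le i\le2m$.

Let $\iota$ be uniform on $\{0,1,2,3\}$ and independent of $R$. For $0\le\tau\le1$ define

$$
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
z(\tau)=J^\iota\begin{bmatrix}\tau\\R\end{bmatrix},\qquad
w(\tau)=J^\iota\begin{bmatrix}1\\ \tau/R\end{bmatrix}.
$$

For $\tau>0$ we have $w=\tau z^{-1}$. The two components of $z$ are symmetric, identically distributed, and uncorrelated. The choice $\tau=1$, $R\equiv1$ would give the Bernoulli distribution. Direct calculation shows that

$$
M(\tau):=E(wz^\top)=\tau I+\omega(\tau)J,\qquad \omega(\tau)=\tfrac12\big(ER-\tau^2E(R^{-1})\big). \tag{5}
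$$

In particular, $\omega_0:=\omega(0)>0$.

For $n\ge16$, a *stage of length $n$* uses the parameters

$$
b=\log\log n,\qquad c=n^{-1/(2s)},\qquad h=\frac{b^3\log^2n}{n},\qquad q=n^{-b/n}.
$$

It consists of the iterations $k=0,\ldots,n-1$ of (1) with

$$
\tau_k=q^k/b,\qquad a_k=h\tau_k,\qquad \Delta_k\ \text{distributed as}\ c\,z(\tau_k). \tag{6}
$$

Here $\tau_k\le1$ and $a_k\le(b\log n)^2/n\le1$. The recursion becomes

$$
\hat\theta_{k+1}=\hat\theta_k-h\,w(\tau_k)\frac{y_k^{(+)}-y_k^{(-)}}{2c}.
$$

Its conditional mean step is $-hF_L(\hat\theta_k,\tau_k)$, where for any function $f$

$$
F_f(\theta,\tau)=E\Big\{w(\tau)\frac{f(\theta+cz(\tau))-f(\theta-cz(\tau))}{2c}\Big\}.
$$

Translate so that $\theta^*=0$. Let $H=\nabla^2L(0)$, and let $T$ be the Taylor polynomial of $L$ at $0$ of degree $s-1$. We first show that the mean recursion for $T$ has an exact trajectory tending to the minimizer, although $c$ stays fixed.

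*Lemma 1:* There are $\bar\tau,\bar c\in(0,1]$, depending only on $s$ and $K$, with the following property. For all $0<c\le\bar c$, $h>0$, and $0<q<1$, there is a curve $\phi:[0,\bar\tau]\to\mathbb R^2$ such that

$$
\phi(q\tau)=\phi(\tau)-hF_T(\phi(\tau),\tau), \tag{7}
$$

$$
\|\phi(\tau)\|\le c\tau/\bar\tau,\qquad \|F_T(\phi(\tau),\tau)\|\le Cc. \tag{8}
$$

*Proof:* Write

$$
T(cx)=L(0)+\tfrac12c^2x^\top Hx+c^3P(x).
$$

The polynomial $P$ has only terms of degrees $3,\ldots,s-1$, and its coefficients are bounded uniformly for $c\le1$. By (5),

$$
c^{-1}F_T(cx,\tau)=M(\tau)Hx+cQ(x,\tau),\qquad
Q(x,\tau)=\tfrac12E\{w[P(x+z)-P(x-z)]\}. \tag{9}
$$

Thus $Q$ is a polynomial in $(x,\tau)$ with bounded degree and coefficients.

At $\tau=0$, the vector $w$ does not depend on $R$. Also, given $\iota$, the difference $P(z)-P(-z)$ is then a combination of odd powers $R^i$ with $3\le i\le s-1$. Hence $Q(0,0)=0$ by (4).

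We seek $\phi=cx$ with $x(\tau)=\sum_{j\ge1}x_j\tau^j$. With $\lambda_j=(1-q^j)/h$, equation (7) reads

$$
\sum_{j\ge1}(\lambda_jI-\omega_0JH)x_j\tau^j=[M(\tau)-M(0)]Hx(\tau)+cQ(x(\tau),\tau). \tag{10}
$$

Since $(JH)^2=-(\det H)I$, for every real $\lambda$

$$
(\lambda I-\omega_0JH)^{-1}=\frac{\lambda I+\omega_0JH}{\lambda^2+\omega_0^2\det H}.
$$

The norm of this matrix is at most a constant $C_0\ge1$ that depends only on $s$ and $K$, and not on $\lambda$.

Give power series the norm $\|x\|_*=\sum_j\|x_j\|\bar\tau^j$, where $\bar\tau=1/(8C_0K)$. The series of finite norm without constant term form a Banach space. For $x$ in its closed unit ball, the right side of (10) has no constant term, because $Q(0,0)=0$. Define $\Psi(x)$ by multiplying the $j$th coefficient of that right side by $(\lambda_jI-\omega_0JH)^{-1}$.

We have $\|M-M(0)\|_*\le2\bar\tau$. The first term on the right of (10) therefore contributes to $\Psi$ a linear map of norm at most $1/4$. The norm is submultiplicative on scalar series, so $x\mapsto Q(x(\cdot),\cdot)$ is bounded by $C$ and is $C$-Lipschitz on the unit ball. Choose $\bar c$ so that $C_0C\bar c\le1/4$. Then $\Psi$ is a contraction of the unit ball into itself.

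Its fixed point solves (10) and satisfies $\|x(\tau)\|\le\tau/\bar\tau$. Together with (9), this gives (8). □

The next proposition shows that the noisy iterate follows this curve. Put

$$
\delta(n)=(\log\log n)^6(\log n)^4\,n^{-(s-1)/s}.
$$

*Proposition 2:* Let $p=2$ and assume A2) and A3). There is an $n_0$, depending only on $s,K,\sigma$, such that a stage of length $n\ge n_0$, started at any point $\hat\theta_0$, satisfies

$$
E\|\hat\theta_k-\theta^*\|^2\le\frac Cn\|\hat\theta_0-\theta^*\|^2+C\delta(n),\qquad n/b\le k\le n.
$$

*Proof:* Take $n_0$ so large that, for $n\ge n_0$,

$$
b\ge\max\{K,1/\bar\tau\},\qquad c\le\bar c,\qquad hc\le1/n,\qquad h^2\le1/n.
$$

Put $\phi_k=\phi(\tau_k)$, $v_k=\hat\theta_k-\phi_k$, and $d_k=g(\hat\theta_k)-g(\phi_k)$. By (7),

$$
v_{k+1}=v_k-hU_k,\qquad U_k=w(\tau_k)\frac{y_k^{(+)}-y_k^{(-)}}{2c}-F_T(\phi_k,\tau_k).
$$

The bound on the third derivative implies that $F_L(\cdot,\tau)-M(\tau)g(\cdot)$ is $Cc$-Lipschitz on all of $\mathbb R^2$. Since $\|\phi_k\|\le c$, Taylor's theorem gives $\|F_L(\phi_k,\tau_k)-F_T(\phi_k,\tau_k)\|\le Cc^{s-1}$. Writing $E_k$ for expectation given the past, we obtain

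$$
E_kU_k=M(\tau_k)d_k+O(c\|v_k\|+c^{s-1}),\qquad
E_k\|U_k\|^2\le C(\|v_k\|^2+c^{-2}). \tag{11}
$$

The second bound uses A2), (8), and $\|g(\theta)\|\le K\|\theta\|$.

Define

$$
B(\phi,v)=L(\phi+v)-L(\phi)-g(\phi)^\top v=\int_0^1(1-t)\,v^\top\nabla^2L(\phi+tv)v\,dt,
$$

and let $V_k=B(\phi_k,v_k)$. Then $\|v_k\|^2/(2K)\le V_k\le K\|v_k\|^2/2$.

The function $B(\phi_k,\cdot)$ is $K^{-1}$-strongly convex with minimum zero. Its gradient is $K$-Lipschitz and equals $d_k$ at $v_k$. Because $J$ is antisymmetric,

$$
d_k^\top M(\tau_k)d_k=\tau_k\|d_k\|^2\ge2\tau_kV_k/K.
$$

Hence (11) gives

$$
E_kB(\phi_k,v_{k+1})\le\Big(1-\frac{2a_k}{K}+Chc+Ch^2\Big)V_k+Chc^{s-1}\sqrt{V_k}+Ch^2c^{-2}.
$$

Since $nc^{2s}=1$, we have $hc^{s-1}\sqrt{V_k}\le V_k/n+h^2c^{-2}$.

Next, $\|\phi_{k+1}-\phi_k\|\le Chc$ by (7) and (8). The integral form of $B$ and the bound on the third derivative then give $V_{k+1}\le(1+Chc)B(\phi_k,v_{k+1})$. Combining these estimates,

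$$
EV_{k+1}\le\exp\Big(-\frac{2a_k}{K}+\frac Cn\Big)EV_k+Ch^2c^{-2}.
$$

Thus, for $k\le n$,

$$
EV_k\le C\exp\Big(-\frac2K\sum_{i<k}a_i\Big)V_0+Cnh^2c^{-2}. \tag{12}
$$

Here $nh^2c^{-2}=\delta(n)$ and $V_0\le K(\|\hat\theta_0\|^2+1)$.

Let $k\ge n/b$, so that $q^k\le1/n$. Using $1-q\le(b\log n)/n$, we get

$$
\sum_{i<k}a_i=\frac hb\cdot\frac{1-q^k}{1-q}\ge\frac{b\log n}{2}.
$$

The exponential in (12) is therefore at most $1/n$. Finally, $\|\phi_k\|\le1/n$ by (8), and $\hat\theta_k=\phi_k+v_k$. □

### C. Any Number of Parameters

The preceding argument uses an invertible antisymmetric matrix, and none exists in odd dimension. Nor can (1) leave a chosen coordinate fixed, since every component of $\Delta_k^{-1}$ is nonzero. However, making components of $\Delta_k$ equal confines the algorithm to a plane.

Let $\mathbf 1$ be the vector of ones, and let $S_i$ be the $p\times2$ matrix with columns $e_i$ and $\mathbf 1-e_i$. For every $z\in\mathbb R^2$ with nonzero components,

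$$
(S_iz)^{-1}=S_iz^{-1}. \tag{13}
$$

The full design runs consecutive stages $j=1,2,\ldots$ of lengths $n_j=\lceil16e^{\sqrt j}\rceil$. Stage $j$ uses (6) with $n=n_j$, except that the perturbation is $cS_{i(j)}z(\tau_k)$. The index $i(j)$ runs cyclically through $1,\ldots,p$.

This design depends only on $p$ and $s$. In every iteration, the components of the perturbation are symmetric and identically distributed, and take finitely many nonzero values.

Let $N_j=n_1+\cdots+n_j$, with $N_0=0$, and define

$$
\mathcal G=\{N_{j-1}+k:\ j\ge1,\ n_j/\log\log n_j\le k\le n_j\}.
$$

Stage $j$ omits $o(n_j)$ indices and $n_{j+1}/n_j\to1$, so $\mathcal G$ has density one.

*Proposition 3:* Let $p\ge2$ and $s\ge3$. For every $K$ and $\sigma$, this design satisfies

$$
\mathrm{MSE}_k\le C\,k^{-(s-1)/s}\log^5k,\qquad k\in\mathcal G. \tag{14}
$$

Moreover, for each prescribed $N\ge2$ there is a design, depending only on $p,s,N$, for which (14) holds at $k=N$.

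*Proof:* Let $\vartheta_j=\hat\theta_{N_j}$, $u_j=E\{L(\vartheta_j)-L(\theta^*)\}$, and $\delta_j=\delta(n_j)$. Let $\pi_j$ minimize $L$ on the plane $\vartheta_{j-1}+S_{i(j)}\mathbb R^2$, and put $D_j=L(\vartheta_{j-1})-L(\pi_j)$. Since the plane contains the direction $e_{i(j)}$, A3) gives

$$
\|\vartheta_{j-1}-\pi_j\|^2\le2KD_j,\qquad g_{i(j)}(\vartheta_{j-1})^2\le2KD_j. \tag{15}
$$

By (13), stage $j$ is exactly a two-parameter stage for the loss $x\mapsto L(\vartheta_{j-1}+S_{i(j)}x)$, started at $x=0$. This loss satisfies A3) with $Kp^{s/2}$ in place of $K$. Apply Proposition 2 conditionally on the past. For all large $j$ and all $k\in\mathcal G\cap(N_{j-1},N_j]$,

$$
E\|\hat\theta_k-\pi_j\|^2\le C\,ED_j/n_j+C\delta_j .
$$

On the plane, $L(\theta)-L(\pi_j)\le K\|\theta-\pi_j\|^2/2$. Hence there is a $j_0$, depending only on $p,s,K,\sigma$, such that for $j\ge j_0$ and these $k$,

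$$
E\{L(\hat\theta_k)-L(\theta^*)\}\le u_{j-1}-\tfrac12ED_j+C\delta_j, \tag{16}
$$

$$
E\|\vartheta_j-\vartheta_{j-1}\|^2\le C(ED_j+\delta_j). \tag{17}
$$

We now use the usual argument for cyclic coordinate descent. Each index $i$ occurs once among $i(j+1),\ldots,i(j+p)$. By (15), (17), and the Lipschitz continuity of $g$,

$$
u_j\le\frac K2E\|g(\vartheta_j)\|^2\le C\sum_{l=1}^p(ED_{j+l}+\delta_{j+l}).
$$

Add (16) over the ends of these $p$ stages, and note that $\delta_{j+1}/\delta_j\to1$. We obtain

$$
u_{j+p}\le\lambda u_j+C\delta_j,\qquad j\ge j_0,
$$

for a constant $\lambda\in(0,1)$.

Since $g$ has linear growth, any fixed number of iterations leaves the second moment of the error bounded, uniformly over the losses and noises considered. Thus $u_j\le C$ for $j\le j_0+p$. Because $\lambda\delta_j/\delta_{j+p}\to\lambda<1$, it follows that $u_j\le C\delta_j$ for all $j$. By (16) and strong convexity, $\mathrm{MSE}_k\le C\delta_j$ for $k\in\mathcal G\cap(N_{j-1},N_j]$.

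For such $k$ we have $n_j/C\le k\le Cn_j\log n_j$. Therefore

$$
\delta_j\le C(\log\log n_j)^6(\log n_j)^{5-1/s}k^{-(s-1)/s}\le Ck^{-(s-1)/s}\log^5k,
$$

which proves (14).

For a prescribed $N$, choose $j\ge0$ with $N_j\le N<N_{j+1}$. Precede the design by $N-N_j$ iterations with Bernoulli $\pm1$ perturbations and gain $1/N$. Each of these changes the root mean square error $r$ to at most $(1+C/N)r+C/N$, so the stages begin with $u_0\le C$. If $j=0$, then $N$ is bounded and this suffices. Otherwise stage $j$ ends at iteration $N\le CN_j$, and the preceding argument applies. □

*Remark 2:* Let $\mathrm{MSE}_N^*$ be the infimum of $\mathrm{MSE}_N$ over all designs. Proposition 3 and Remark 1 give

$$
\lim_{N\to\infty}\frac{-\log\mathrm{MSE}_N^*}{\log N}=\frac{s-1}{s},\qquad p\ge2.
$$

As $s$ grows, this approaches the exponent 1 obtained with unbiased gradient measurements. By Proposition 1, the exponent is at most $2/3$ if $p=1$ or if (2) is imposed. In particular, the new gains alone cannot produce the improvement.

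## IV. NUMERICAL ILLUSTRATION

This section evaluates a simplified model in closed form. It is not a simulation and is not used in the proofs.

Take $p=2$ and $s=5$. Then $R=1$ with probability $8/9$ and $R=-2$ with probability $1/9$. The perturbation is one of the eight points obtained from $c(\tau,1)$ and $c(\tau,-2)$ by quarter turns, and $\omega_0=1/3$. Proposition 3 gives an MSE of order $k^{-4/5}$, up to the logarithm.

For the loss (3) with $\eta=1/2$, the first component of $\hat g_k$ at the minimizer has mean

$$
\frac{c^2}{24}\Big(\frac43+\tau^2\Big)+O(c^4).
$$

For Bernoulli perturbations $\pm c$ it has mean $c^2/12+O(c^4)$. The two biases are of the same order.

To see why their effects differ, linearize the mean recursion, keep the leading terms in $c$ and $\tau$, and let each iteration take time $h$. With $\chi=\theta_1+i\theta_2$ and $\beta=c^2/18$, this gives

$$
\dot\chi=-(\tau-i\omega_0)\chi-\tau\beta,\qquad \dot\tau=-\gamma\tau .
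$$

Start this model in the remote past. Let $y=\omega_0/\gamma$, the angle turned while the gain falls by a factor $e$. The substitution $u=\tau/\gamma$ shows that the fraction of the bias that finally remains is

$$
\lim_{t\to\infty}\frac{|\chi(t)|}{\beta}=\Big|\int_0^\infty u^{iy}e^{-u}\,du\Big|=\Big(\frac{\pi y}{\sinh\pi y}\Big)^{1/2}.
$$

**TABLE I.** Remaining fraction of the bias in the linearized model

| $y$ | 0 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Fraction | 1 | 0.52 | 0.15 | 0.0094 | $2.5\times10^{-5}$ |

Perturbations satisfying (2) correspond to $y=0$, while the design (6) has $y=(b^2\log n)/3$. The remaining bias falls exponentially in $y$, whereas the noise term in (12) exceeds the usual $1/(nc^2)$ only by a logarithmic factor.

## V. CONCLUDING REMARKS

For smooth strongly convex losses in two or more dimensions, the order $k^{-2/3}$ is not a limit of the SPSA formula. It results from requiring the gradient approximation to be unbiased for quadratic losses, which independent symmetric components enforce. Without that requirement, a preassigned design that uses no model of the loss attains the minimax rate up to a logarithmic factor, on a set of iterations of density one or at a prescribed horizon.

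The result concerns rates. The constants in the proof are large and their dependence on $p$ has not been tracked, so no advantage is claimed at moderate sample sizes. It remains open whether the logarithm or the exceptional iterations can be removed, and whether the same rate is possible with gains of the form $a/k^\alpha$.
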